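# The best exponent in the p-norm Fischer-Burmeister descent method for strongly monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan observed that their derivative-free descent method for the nonlinear complementarity problem (NCP) becomes faster as the exponent $p$ of the underlying norm is lowered. We determine where this trend stops. Suppose that $F$ is strongly monotone and Lipschitz continuous, that $F$ is nonzero at the solution, and that the starting point is positive. For the original line search and for small constant steps, we find the number of iterations needed for accuracy $\varepsilon$ up to a factor $1+o(1)$, uniformly for $p$ in any bounded interval $(1,P]$. The best exponent in this interval is $1+(\kappa+o(1))/\ln(1/\varepsilon)$, where $\kappa\approx1.4456$ does not depend on the problem. We then let the exponent vary during the run. With small constant steps, the choice $p_k=1+\kappa/\ln(k+3)$ gives a residual of order $(\ln k)/k$. No choice of exponents that yields convergence with the same steps improves even the leading constant.

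**Keywords** NCP · NCP function · Descent method · Iteration complexity · Optimal parameter

## 1 Introduction

Given a map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0.\tag{1}$$

For $p>1$, Chen and Pan [3] studied the functions

$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad \psi_p=\tfrac12\phi_p^2,\qquad \Psi_p(x)=\sum_{i=1}^n\psi_p(x_i,F_i(x)).\tag{2}$$

Here $\phi_2$ is the Fischer-Burmeister function [5], and the general family appears in Tseng [10]. The zeros of $\Psi_p$ are the solutions of (1). To find them, Chen and Pan used the iteration

$$x^{k+1}=x^k+t_kd^k,\qquad d_i^k=-\nabla_b\psi_p(x_i^k,F_i(x^k)),\tag{3}$$

whose direction goes back to Geiger and Kanzow [6] for $p=2$. They proved convergence for strongly monotone $F$. From experiments with $p=1.5$, $2$ and $3$, they concluded that the method improves as $p$ decreases. However, $\phi_1$ vanishes on the whole nonnegative quadrant, so at $p=1$ the iteration cannot leave a strictly feasible point. How close to $1$, then, should $p$ be?

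The influence of $p$ has been examined several times. The closest work is that of Chen, Gao and Pan [1]. For a penalized merit function and a different direction, they obtained an R-linear estimate which deteriorates as $p$ decreases. Earlier linearly convergent derivative-free methods [7, 11] also use directions other than (3). For the gradient flow of $\Psi_p$, larger exponents were found to be better [2]. Tsai and Chen [9] discussed the role of $p$ through the geometry and visualization of the surfaces in (2). To our knowledge, an optimal exponent has not been identified for (3).

In this paper, we identify it when $F$ is strongly monotone and Lipschitz continuous, $x^0>0$, and $F(x^*)\neq0$ at the solution $x^*$. The steps are either those of [3] or small and constant. Neither differentiability nor strict complementarity is needed. We show that the sum of the step-sizes needed to reduce the residual to $\varepsilon\|F(x^*)\|$ is asymptotic to

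$$G_p(\varepsilon):=\frac{\varepsilon^{-p}}{(p-1)(1-\varepsilon^{p-1})},\tag{4}$$

uniformly for $p$ in any bounded interval $(1,P]$. This yields the iteration count (Theorem 4.1). It also yields the best exponent in $(1,P]$, namely $1+(\kappa+o(1))/\ln(1/\varepsilon)$ (Theorem 4.2), where $\kappa\approx1.4456$ is the positive root of

$$\frac1\kappa+\frac1{e^\kappa-1}=1.\tag{5}$$

Convergence rates for fixed $p$ cannot give this result. For fixed $p$ the factor $1-\varepsilon^{p-1}$ tends to one, and minimizing (4) without it gives the wrong constant. The main difficulty is that $\Psi_p$ loses both its smoothness and the boundedness of its level sets in the limit $p\downarrow1$.

We also optimize over all sequences of exponents. For continuous $F$, Theorem 5.1 gives a lower bound on the residual of every run that starts from $x^0>0$, uses steps at most one, and converges to a solution with $F(x^*)\ne0$. Under the assumptions above and with small constant steps, an explicit sequence attains this bound, including its constant (Theorem 5.2).

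We use the following notation. A number $P>1$ is fixed, and $p\in(1,P]$ unless stated otherwise. We put $\theta=p-1$ and $\ell(u)=\ln(1/u)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $F$, $x^0$, $P$, the parameters of the step-size rule, and any subscript shown, but **never on $p$, $k$ or $\varepsilon$**. We write $X\sim Y$ for $X=(1+o(1))Y$.

## 2 Preliminaries

In this section, we fix the assumptions and the algorithm. Since the merit function changes with $p$, we measure accuracy by the natural residual

$$r(x):=\|\min\{x,F(x)\}\|,$$

where the minimum is componentwise. The following result is standard; see [8] and [4, Theorem 2.3.3].

**Lemma 2.1** *Suppose that there are $\mu,L>0$ such that, for all $x,y\in\mathbb R^n$,*
$$\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$
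*Then (1) has a unique solution $x^*$, and*

$$\|x-x^*\|\le\frac{1+L}{\mu}\,r(x)\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

**Assumption 2.1** *The hypotheses of Lemma 2.1 hold, $f:=F(x^*)\neq0$, and all components of $x^0$ are positive.*

The condition $f\ne0$ says that the solution of (1) is not simply a zero of $F$. We put $\mathcal A=\{i\mid f_i>0\}$. Then $x_i^*=0$ for $i\in\mathcal A$, and (6) gives $|F_i(x)|\le Cr(x)$ for $i\notin\mathcal A$. We also put

$$K=2P+2,\qquad \bar t=\min\Big\{1,\frac{\mu}{KL(L+2)}\Big\}.$$

**Algorithm 2.1** Generate $\{x^k\}$ by (3), using one of the following rules throughout.

(R1) Take $t_k=t$, where $t\in(0,\bar t\,]$ is fixed.

(R2) Given $\sigma,\beta\in(0,1)$, take for $t_k$ the largest of $1,\beta,\beta^2,\dots$ such that

$$\Psi_p(x^k+t_kd^k)\le(1-\sigma t_k^2)\Psi_p(x^k).\tag{7}$$

With (R2), this is Algorithm 4.1 of [3]. We write $T_k=t_0+\dots+t_{k-1}$, and we denote by $N_p(\varepsilon)$ the first $k$ with $r(x^k)\le\varepsilon\|f\|$. The factor $\|f\|$ only simplifies the formulas.

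Finally, we record the identity

$$G_p(u)=\frac{\ell(u)}{u}\,h\big(\theta\ell(u)\big),\qquad h(z):=\frac{e^z}{z(1-e^{-z})}.\tag{8}$$

The function $\ln h(z)=z-\ln z-\ln(1-e^{-z})$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Its derivative vanishes exactly at the root of (5). Hence $\kappa$ is the unique minimizer of $h$, and $h(\kappa)\approx3.841$.

## 3 Properties of the NCP functions that are uniform in p

In this section, we estimate $\phi_p$ and $g_p:=\nabla_b\psi_p$ on the half-plane $a>0$. With $\nu=\|(a,b)\|_p$, we have

$$\nabla_a\psi_p=\big((a/\nu)^\theta-1\big)\phi_p,\qquad g_p=\big(\operatorname{sgn}(b)(|b|/\nu)^\theta-1\big)\phi_p.\tag{9}$$

Both derivatives have the sign of $b$. The lower bounds on $|\phi_p|$ in the next lemma are forms of known growth estimates [1, 10].

**Lemma 3.1** *Let $a>0$.*

(a) *If $b\le0$, then $|b|\le\phi_p\le2|b|$ and $\phi_p\le-g_p\le2\phi_p$.*

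(b) *If $b>0$, then*
$$\frac\theta p\min\{a,b\}\le-\phi_p\le\min\{a,\ b,\ 2\theta\sqrt{ab}\},$$
$$\frac\theta p\Big(\frac a\nu\Big)^p|\phi_p|\le g_p\le\min\{|\phi_p|,\ 2\theta^2a,\ (1-c)a\}.$$

(c) *If $\eta>0$ and $|\phi_p|\ge\eta\theta|b|$, then $|g_p|\ge c_\eta\theta|\phi_p|$.*

(d) *On the half-plane $a>0$, $g_p$ is Lipschitz continuous in each variable with constant $K$.*

*Proof* (a) This follows from (9) and $a\le\nu\le a+|b|$.

(b) The function $-\phi_p$ is nondecreasing in each variable. Hence $-\phi_p\ge(2-2^{1/p})\min\{a,b\}$, and $2-2^{1/p}=2(1-2^{-\theta/p})\ge\theta/p$. Since $\nu\ge\max\{a,b\}$, we also have $-\phi_p\le\min\{a,b\}$.

For the remaining bound on $\phi_p$, assume by homogeneity that $a+b=1$. Then $\nu\ge a^p+b^p$, and the inequality $\ln(1+y)\le\sqrt y$ gives
$$-\phi_p\le a(1-a^\theta)+b(1-b^\theta)\le\theta\big(a\ln(1+b/a)+b\ln(1+a/b)\big)\le2\theta\sqrt{ab}.$$

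Next, $g_p=\omega|\phi_p|$, where
$$\omega=1-(b/\nu)^\theta=1-\big(1-(a/\nu)^p\big)^{\theta/p}\in(0,1).$$
Bernoulli's inequality gives $\omega\ge(\theta/p)(a/\nu)^p$. Moreover $\omega\le\theta\ln(1+a/b)\le\theta\sqrt{a/b}$, so $g_p\le2\theta^2a$. Finally, $|\phi_p|\le a/2$ if $a\ge2b$, and $\omega\le1-3^{1-P}$ if $a\le2b$. Thus $g_p\le(1-c)a$.

(c) For $b\le0$, use (a) and $\theta\le P$. For $b>0$, the hypothesis and $|\phi_p|\le2\theta\sqrt{ab}$ give $a\ge\eta^2b/4$. Hence $a/\nu\ge c_\eta$, and (b) applies.

(d) We have $|\partial_a\phi_p|\le1$, $|\partial_b\phi_p|\le2$ and $|\phi_p|\le2|b|$. For $b\neq0$,
$$|\partial_{ab}\phi_p|=\theta(a|b|)^\theta\nu^{1-2p},\qquad \partial_{bb}\phi_p=\theta a^p|b|^{p-2}\nu^{1-2p}.$$
After multiplication by $|\phi_p|$, each of these is at most $2\theta$. So both partial derivatives of $g_p=\phi_p\,\partial_b\phi_p$ are bounded by $4+2\theta\le K$. The continuity of $g_p$ at $b=0$ completes the proof. □

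In particular, if $x>0$ and $d$ is the direction (3) at $x$, then

$$\theta\,r(x)\le P\sqrt{2\Psi_p(x)},\qquad \|d\|^2\le8\Psi_p(x).\tag{10}$$

We next look near the positive $b$-axis. Put $w(u)=1-u^\theta$. Since $\theta u^\theta/w(u)=\theta/(e^{\theta\ell(u)}-1)\le1/\ell(u)$, we have

$$-\frac1{\ell(u)}\le\frac{d\ln w}{d\ln u}\le0,\qquad -p\le\frac{d\ln G_p}{d\ln u}\le-p+\frac1{\ell(u)}.\tag{11}$$

On $(0,e^{-2}]$, the second derivative in (11) lies in $[-P,-1/2]$. Hence $G_p$ is decreasing there, and $u\sim u'$ is equivalent to $G_p(u)\sim G_p(u')$, uniformly in $p$. On the same interval,

$$\frac\theta P\le w(u)\le\theta\ell(u),\qquad \frac1{u\,\ell(u)}\le\theta^2G_p(u)\le Pu^{-P}.\tag{12}$$

**Lemma 3.2** *Let $a,b>0$ and $u=a/b$. As $u\to0$, uniformly in $p\in(1,P]$,*
$$\psi_p\sim\tfrac12a^2w(u)^2,\qquad \nabla_a\psi_p\sim\frac{2\psi_p}{a},\qquad g_p\sim\frac{a}{p\,G_p(u)}.$$

*Proof* Taylor's formula gives $(1+u^p)^{1/p}=1+u^p/p+O(\theta u^{2p})$. Therefore
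$$|\phi_p|/a=1-u^\theta/p+O(\theta u^{2p-1})=w(u)+O(\theta u^\theta)=w(u)\big(1+O(1/\ell(u))\big),$$
which proves the first relation. The second follows from $\nabla_a\psi_p=w(a/\nu)|\phi_p|$, because $a/\nu\sim u$ and (11) give $w(a/\nu)\sim w(u)$. The third follows from $g_p=\omega|\phi_p|$ and
$$\omega=1-(1+u^p)^{-\theta/p}\sim\theta u^p/p.\qquad\square$$

The last lemma of this section controls the effect of changing the exponent.

**Lemma 3.3** *If $a>0$ and $b\ne0$, then $-2p/\theta\le\partial_p\ln\psi_p(a,b)\le2p^2/\theta^2$.*

*Proof* Let $m=\min\{a,|b|\}$, $v=m/\nu$ and $q=v^p$. Differentiation gives
$$-\partial_p\nu=\frac\nu{p^2}\Big(q\ln\frac1q+(1-q)\ln\frac1{1-q}\Big).$$
Since $(1-q)\ln\frac1{1-q}\le q$, we obtain
$$0\le-\partial_p\nu\le mv^\theta(1+\ell(v))\le m(1+1/\theta)=mp/\theta.$$
If $b<0$, then $\phi_p\ge m$, so $\partial_p\ln|\phi_p|\in[-p/\theta,0]$. If $b>0$, then $-\phi_p\ge\theta m/p$, so $\partial_p\ln|\phi_p|\in[0,p^2/\theta^2]$. □

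## 4 The best fixed exponent for the descent method

In this section, Assumption 2.1 holds and $\{x^k\}$ is generated by Algorithm 2.1 with either rule. We write $\Psi^k=\Psi_p(x^k)$ and introduce the rescaled time

$$s_k:=\theta^2T_k.$$

Note that $s_{k+1}-s_k\le P^2$. We first establish descent estimates whose constants do not deteriorate as $p\downarrow1$.

**Lemma 4.1** (a) *Let $x>0$, and let $d$ be the direction (3) at $x$. Then $x+td>0$ for $0\le t\le1$. For $0<t\le\bar t$,*

$$\Psi_p(x+td)\le\sum_{i=1}^n\psi_p(x_i+td_i,F_i(x))-\frac\mu2t\|d\|^2,\tag{13}$$

*and the $i$th term of the sum is at most $\psi_p(x_i,F_i(x))$.*

(b) *The algorithm is well defined, $T_k\to\infty$, and*

$$x_i^k\ge x_i^0e^{-Cs_k},\qquad \Psi^k-\Psi^{k+1}\ge c\,t_k\|d^k\|^2,\qquad t_k\ge c\,\frac{\|d^k\|^2}{\Psi^k}.\tag{14}$$

*Proof* (a) By Lemma 3.1(a, b),
$$x_i+td_i\ge x_i\big(1-t\min\{2\theta^2,1-c\}\big)\ge x_ie^{-C\theta^2t}.$$
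This proves positivity, and also the first inequality in (14). Let $e=F(x+td)-F(x)$. Integrating $g_p$ in its second variable and using Lemma 3.1(d), we get
$$\psi_p(x_i+td_i,F_i(x)+e_i)-\psi_p(x_i+td_i,F_i(x))\le-d_ie_i+K\big(t|d_i|+\tfrac12|e_i|\big)|e_i|.$$
The sum of the right-hand sides is at most $-\mu t\|d\|^2+K(L+L^2/2)t^2\|d\|^2$, which gives (13). The last assertion holds because $-d_i$ and $\nabla_a\psi_p(a,F_i(x))$ have the same sign for every $a>0$.

(b) A positive $x$ differs from $x^*$. Hence $F(x)\ne0$, and so $d\ne0$. By (a), every step not exceeding $\min\{\bar t,\mu\|d^k\|^2/(2\sigma\Psi^k)\}$ satisfies (7). Together with $\|d^k\|^2\le8\Psi^k$, this gives the third inequality in (14) under both rules.

The second inequality follows from (13) if $t_k\le\bar t$, and from (7) and (10) otherwise. Finally, if $T_k$ were bounded, then $x^k$ would converge to a positive vector. The third inequality would then keep $t_k$ away from zero, which is a contradiction. □

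In Lemma 4.2 and Propositions 4.1 and 4.2, the symbols $o(\cdot)$ and $\sim$ refer to **$s_k\to\infty$, uniformly in $p\in(1,P]$**.

**Lemma 4.2** (a) *We have $\Psi^k=o(\theta^2)$ and $\|x^k-x^*\|=o(1)$.*

(b) *For each $S>0$, at most $C_S\theta^{-4}$ indices satisfy $s_k\le S$.*

*Proof* We first show that the iterates are bounded uniformly in $p$. Let $j$ be the first index with $\Psi^j\le\theta^2$ or $\|d^j\|^2<\Psi^j$. By (14) and $\Psi^0\le2\|F(x^0)\|^2$, we have $\Psi^k\le Ce^{-cT_k}$ for $k\le j$. Hence $j$ is finite. For $k<j$ we have $s_k\le T_k\Psi^k\le C$, so $s_j\le C$. By (10),
$$\|x^j-x^0\|\le C\sum_{k<j}t_ke^{-cT_k/2}\le C.$$

If $\|d^j\|^2<\Psi^j$, then by Lemma 3.1(a) the indices with $F_i(x^j)\le0$ contribute less than half of $\Psi^j$. By Lemma 3.1(b), the other indices contribute at most $C\theta^2$. So $\Psi^j\le C\theta^2$ in either case. Now (6) and (10) give $\|x^k\|+\|F(x^k)\|\le C$ for all $k\ge j$.

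Let $\delta>0$. Applying Lemma 3.1(c) to an index with the largest $|\phi_p|$, we obtain

$$k\ge j,\quad\Psi^k\ge\delta\theta^2\quad\Longrightarrow\quad\|d^k\|^2\ge c_\delta\theta^2\Psi^k.\tag{15}$$

(a) If $k\ge j$ and $\Psi^k\ge\delta\theta^2$, then (14) and (15) give $\Psi^k\le C\theta^2e^{-c_\delta(s_k-s_j)}$, and hence $s_k\le C_\delta$. Thus $\Psi^k=o(\theta^2)$. The second assertion follows from (6) and (10).

(b) Let $s_k\le S$ and $i\in\mathcal A$. By (6), (10) and (14), $\sqrt{\Psi^k}\ge c\theta x_i^k\ge c_S\theta$. Hence $\|d^k\|^2\ge c_S\theta^2\Psi^k$, by (15) if $k\ge j$ and by the definition of $j$ otherwise. Then (14) gives $s_{k+1}-s_k\ge c_S\theta^4$. □

For large $s_k$, define $\tau_k\in(0,e^{-2}]$, $E_k$ and $\lambda_k$ by
$$G_p(\tau_k)=T_k,\qquad E_k=\tfrac12\|f\|^2\tau_k^2w(\tau_k)^2,\qquad \lambda_k=\frac2{pT_k}.$$
By (12), $\tau_k$ is well defined and $\tau_k=o(1)$. By (11) and $\ln(T_{k+1}/T_k)\sim t_k/T_k$, we have

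$$\ln(E_k/E_{k+1})\sim\lambda_kt_k=o(s_{k+1}-s_k).\tag{16}$$

**Proposition 4.1** *For every $i\in\mathcal A$, we have $x_i^k\sim f_i\tau_k$.*

*Proof* Put $u_k=x_i^k/f_i$. By Lemma 4.2(a), $u_k=o(1)$ and $F_i(x^k)\sim f_i$. Lemma 3.2 gives
$$\ln\frac{u_k}{u_{k+1}}\sim\frac{t_k}{p\,G_p(u_k)}=o(1).$$
It follows from (11) that $G_p(u_{k+1})-G_p(u_k)\sim t_k$.

Given $\eta>0$, choose $S$ so that the relative error in the last relation is at most $\eta$ when $s_k\ge S$. Let $j$ be the first index with $s_j\ge S$. By (14), $u_j\ge c_S$, so (12) gives $G_p(u_j)\le C_S\theta^{-2}$. Summation yields
$$|G_p(u_k)-T_k|\le\eta T_k+C_S\theta^{-2}=(\eta+C_S/s_k)T_k\qquad(k\ge j).$$
Thus $G_p(u_k)\sim G_p(\tau_k)$, and so $u_k\sim\tau_k$. □

**Proposition 4.2** *We have $\Psi^k\sim E_k$. Moreover, uniformly in $t\in(0,\bar t\,]$,*

$$\Psi_p(x^k+td^k)\le\big(1-(1-o(1))\lambda_kt\big)\Psi^k.\tag{17}$$

*Proof* By Lemma 3.2 and Proposition 4.1, the indices in $\mathcal A$ contribute $(1+o(1))E_k$ to $\Psi^k$. Hence $Q_k:=\Psi^k/E_k\ge1-o(1)$. Fix $\eta\in(0,1)$, and let $s_k\ge S$, where $S$ is large in terms of $\eta$.

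Suppose that $Q_k\ge1+\eta$. Then some $i\notin\mathcal A$ satisfies
$$|\phi_p(x_i^k,F_i(x^k))|\ge c_\eta\sqrt{\Psi^k}\ge c_\eta\theta\,r(x^k)\ge c_\eta\theta|F_i(x^k)|.$$
Lemma 3.1(c) gives $\|d^k\|^2\ge c_\eta\theta^2\Psi^k$. By (14) and (16),
$$\ln Q_{k+1}\le\ln Q_k-c_\eta(s_{k+1}-s_k).$$
If instead $Q_k<1+\eta$, then $Q_{k+1}\le Q_kE_k/E_{k+1}\le(1+\eta)^2$.

At the first index $j$ with $s_j\ge S$, Lemma 4.2 gives $\Psi^j\le\theta^2$, and (12) gives $E_j\ge c_S\theta^2$. Thus $Q_j\le C_S$. Consequently $Q_k\le(1+\eta)^2$ whenever $s_k\ge C_\eta$. This proves $\Psi^k\sim E_k$.

For $i\in\mathcal A$, Lemma 3.2 and Proposition 4.1 give $d_i^k/x_i^k\sim-\lambda_k/2$. By the second relation in Lemma 3.2,
$$\psi_p(x_i^k+td_i^k,F_i(x^k))=\big(1-(1+o(1))\lambda_kt\big)\psi_p(x_i^k,F_i(x^k)).$$
These indices contribute $(1-o(1))\Psi^k$ to $\Psi^k$, so (17) follows from Lemma 4.1(a). □

For the rest of this section, asymptotic relations refer to **$\varepsilon\to0$, uniformly in $p\in(1,P]$**. We write $N=N_p(\varepsilon)$, which is finite by Lemmas 4.1 and 4.2.

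**Proposition 4.3** *We have $s_N\to\infty$ and $T_N\sim G_p(\varepsilon)$.*

*Proof* For $i\in\mathcal A$, (6) and (14) give $x_i^0e^{-Cs_N}\le x_i^N\le C\varepsilon$. Hence $s_N\to\infty$. By Proposition 4.1,
$$\varepsilon\|f\|\ge r(x^N)\ge(1-o(1))\|f\|\tau_N,$$
so $T_N\ge(1-o(1))G_p(\varepsilon)$.

For the reverse inequality, fix $\eta\in(0,1)$ and let
$$W=\{k\mid(1+\eta)G_p(\varepsilon)\le T_k\le(1+2\eta)G_p(\varepsilon)\}.$$
Then $\sum_{k\in W}t_k\ge\eta G_p(\varepsilon)-1$. For $k\in W$, (11) gives $c\varepsilon\le\tau_k\le(1-c_\eta)\varepsilon$.

Suppose that $\varepsilon$ is small and that $r(x^k)>\varepsilon\|f\|$ for all $k\in W$. By Proposition 4.1, for each such $k$ some $i\notin\mathcal A$ satisfies $|\min\{x_i^k,F_i(x^k)\}|\ge c_\eta r(x^k)$. For this index, Lemma 3.1(a, b) gives
$$|\phi_p(x_i^k,F_i(x^k))|\ge c_\eta\theta\,r(x^k)\ge c_\eta\theta|F_i(x^k)|.$$
Hence $\|d^k\|\ge c_\eta\theta^2\varepsilon$ by Lemma 3.1(c). Summing the second inequality of (14) over $W$, and using Proposition 4.2 and (12), we obtain
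$$c_\eta\theta^4\varepsilon^2G_p(\varepsilon)\le\Psi^{\min W}\le C\theta^2\varepsilon^2\ell(\varepsilon)^2.$$
By (12), this implies $1\le C_\eta\,\varepsilon\,\ell(\varepsilon)^3$, which is false for small $\varepsilon$. Therefore $T_N\le(1+2\eta)G_p(\varepsilon)$. □

To count the iterations under (R2), let $\lceil y\rceil_\beta$ be the smallest number of the form $\beta^m$, $m\in\mathbb Z$, that is at least $y>0$, and set $\lceil0\rceil_\beta=0$. Define
$$\Gamma(y)=\int_0^y\lceil v\rceil_\beta\,dv.$$
The function $\Gamma$ is convex and its slope at $y$ lies in $[y,y/\beta]$. In particular, $y^2/2\le\Gamma(y)\le y^2/(2\beta)$.

**Theorem 4.1** *Let Assumption 2.1 hold. As $\varepsilon\to0$, uniformly in $p\in(1,P]$,*
$$N_p(\varepsilon)\sim\frac{G_p(\varepsilon)}t\quad\text{under (R1)},\qquad N_p(\varepsilon)\sim\frac2{\sigma p}\,\Gamma\Big(\frac{\sigma p}2G_p(\varepsilon)\Big)\quad\text{under (R2)}.$$

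*Proof* The first relation is Proposition 4.3. For (R2), put
$$y_k=\frac{\sigma pT_k}2,\qquad M=\frac2{\sigma p}\Gamma(y_N).$$
Then $cT_N^2\le M\le CT_N^2$, and by Proposition 4.3 it suffices to prove $N\sim M$. We compare a monotone function with its Riemann sum of mesh at most one. For $\alpha\in[1/2,2]$, this gives

$$\sum_{k<N}t_k\lceil\alpha y_k\rceil_\beta=\frac{2\Gamma(\alpha y_N)}{\alpha\sigma p}+O(T_N)=M+O\big(|\alpha-1|T_N^2+T_N\big).\tag{18}$$

Fix $\eta\in(0,1)$, and note that $\lambda_k=\sigma/y_k$.

(I) *Upper bound.* By (17), there is $S$ such that every step $t\le1/((1+\eta)y_k)$ satisfies (7) when $s_k\ge S$. For such $k$, we therefore have $1/t_k\le\lceil(1+\eta)y_k\rceil_\beta$. By Lemma 4.2(b), the number of other indices is at most
$$C_S\theta^{-4}=C_ST_N^2/s_N^2=o(M).$$
Writing $N=\sum_{k<N}t_k\cdot(1/t_k)$ and using (18), we get $N\le(1+C\eta+o(1))M$.

(II) *Lower bound.* We show that longer steps cover a negligible part of the time. Let
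$$I=\{k<N\mid T_k\ge\eta T_N\},\qquad J=\{k\in I\mid t_k>(1+\eta)/y_k\}.$$
On $I$ we have $s_k\ge\eta s_N\to\infty$, and $\sum_I\lambda_kt_k\le2/\eta$. Telescoping, together with Proposition 4.2 and (16), gives
$$\sum_{k\in I}\ln\frac{\Psi^k}{\Psi^{k+1}}=\sum_{k\in I}\lambda_kt_k+o(1).$$
For $k\in I\setminus J$ and small $\varepsilon$ we have $t_k\le\bar t$, so by (17) the term on the left is at least $(1-o(1))\lambda_kt_k$. For $k\in J$, by (7), it is at least $\sigma t_k^2\ge(1+\eta)\lambda_kt_k$. Hence $\eta\sum_J\lambda_kt_k=o(1)$. Since $\lambda_k\ge2/(PT_N)$, it follows that $\sum_Jt_k=o(T_N)$.

For $k\in I\setminus J$, the number $1/t_k$ is an integer power of $\beta$, so $1/t_k\ge\lceil y_k/(1+\eta)\rceil_\beta$. The other indices $k<N$ have total step-size at most $(\eta+o(1))T_N$. They therefore contribute at most $(C\eta+o(1))T_N^2$ to the sum in (18). Taking $\alpha=1/(1+\eta)$ gives $N\ge(1-C\eta-o(1))M$.

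Since $\eta$ is arbitrary, $N\sim M$. □

We can now answer the question raised in the introduction.

**Theorem 4.2** *Let Assumption 2.1 hold, and let $N_*(\varepsilon)=\min_{1<p\le P}N_p(\varepsilon)$. Under either rule, a choice $p(\varepsilon)\in(1,P]$ satisfies $N_{p(\varepsilon)}(\varepsilon)\sim N_*(\varepsilon)$ as $\varepsilon\to0$ if and only if*
$$(p(\varepsilon)-1)\ln(1/\varepsilon)\to\kappa.$$
*Moreover, with $G_*(\varepsilon)=h(\kappa)\,\varepsilon^{-1}\ln(1/\varepsilon)$,*
$$N_*(\varepsilon)\sim\frac{G_*(\varepsilon)}t\quad\text{under (R1)},\qquad N_*(\varepsilon)\sim\frac2\sigma\,\Gamma\Big(\frac\sigma2G_*(\varepsilon)\Big)\quad\text{under (R2)}.$$

*Proof* Let $M_*$ be the expression claimed for $N_*$, and put $z=\theta\ell(\varepsilon)$. By (8), $G_p/G_*=h(z)/h(\kappa)\ge1$. By convexity, $\Gamma(\alpha y)\ge\alpha\Gamma(y)$ for $\alpha\ge1$. Hence Theorem 4.1 gives, under both rules and uniformly in $p$,
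$$N_p(\varepsilon)\ge(1-o(1))\frac{h(z)}{h(\kappa)}M_*.$$
If $z\to\kappa$, then $p\to1$ and $G_p\sim G_*$, so $N_p\sim M_*$ by Theorem 4.1. These two facts show that $N_*\sim M_*$. Conversely, $N_p\sim M_*$ forces $h(z)\to h(\kappa)$, and hence $z\to\kappa$. □

Thus, under Assumption 2.1, the algorithm of [3] needs on the order of $\varepsilon^{-2}\ln^2(1/\varepsilon)$ iterations with the best exponent, compared with $\varepsilon^{-4}$ for the Fischer-Burmeister function. Below the best exponent the trend seen in [3] is reversed, since $h$ is decreasing on $(0,\kappa)$ and $h(z)\sim z^{-2}$ as $z\to0$.

## 5 A descent method with a varying exponent

In this section, step $k$ of (3) uses its own exponent $p_k=1+\theta_k$, and asymptotic relations refer to $k\to\infty$. We begin with a lower bound. It needs no monotonicity, and the exponents and steps may be chosen adaptively in any way.

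**Theorem 5.1** *Let $F$ be continuous, $x^0>0$, $p_k\in(1,\infty)$ and $t_k\in(0,1]$. Suppose that the iterates converge to a solution $x^*$ of (1) with $f=F(x^*)\ne0$. Then $T_k\to\infty$ and*
$$\liminf_{k\to\infty}\frac{T_k}{\ln T_k}\,r(x^k)\ge h(\kappa)\|f\|.$$

*Proof* The iterates stay positive by Lemma 3.1(a, b). Fix $i$ with $f_i>0$, and put $u_k=x_i^k/f_i$, so that $u_k\to0$. Let $Y(u)=\ell(u)/u$, and note that $-uY'(u)\sim Y(u)$ as $u\to0$. Along the indices with $p_k\le3$, Lemma 3.2 and (8) give

$$Y(u_{k+1})-Y(u_k)\sim\frac{t_kY(u_k)}{p_kG_{p_k}(u_k)}=\frac{t_k}{p_k\,h(\theta_k\ell(u_k))}\le\frac{t_k}{h(\kappa)}.\tag{19}$$

For $p>3$ and $0<a\le b$, we have
$$0<g_p\le a\big(1-(1+(a/b)^p)^{-1}\big)\le a(a/b)^3.$$
So along the indices with $p_k>3$, the increment of $Y(u_k)$ is $o(t_k)$.

Since $Y(u_k)\to\infty$, we conclude that $T_k\to\infty$ and $Y(u_k)\le(1+o(1))T_k/h(\kappa)$. The function $Y$ is decreasing on $(0,1)$, and $Y^{-1}(y)\sim(\ln y)/y$ as $y\to\infty$. Hence
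$$x_i^k\ge(1-o(1))\,h(\kappa)f_i\,\frac{\ln T_k}{T_k}.$$
This holds for every $i$ with $f_i>0$, and for these indices $\min\{x_i^k,F_i(x^k)\}=x_i^k$ when $k$ is large. □

The bound is attained by a sequence of exponents that depends neither on the problem nor on a tolerance.

**Theorem 5.2** *Let Assumption 2.1 hold, and let*
$$p_k=1+\frac{\kappa}{\ln(k+3)},\qquad t_k=t,\qquad 0<t\le\min\Big\{1,\frac{\mu}{8L(L+2)}\Big\}.$$
*Then $x^k\to x^*$ and*
$$r(x^k)\sim h(\kappa)\,\|F(x^*)\|\,\frac{\ln k}{tk}.$$

*Proof* We take $P=3$, so that $p_k\le P$ and $t\le\bar t$. Put $\Psi^k=\Psi_{p_k}(x^k)$. We write $X_k\lesssim X_k'$ if $X_k\le C(\ln k)^CX_k'$ for all large $k$. We shall use

$$|g_p(a,b)|\ge\frac{\theta\,\phi_p(a,b)^4}{24|b|^3}\qquad(a>0,\ b\ne0,\ p\le3).\tag{20}$$

For $b<0$, this follows from Lemma 3.1(a). For $b>0$, it follows from Lemma 3.1(b), since $a/\nu\ge a/(a+b)\ge|\phi_p|/(2b)$.

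(I) *Convergence.* By Lemma 3.3, $\theta^6\Psi_p(x)$ is nondecreasing in $p\in(1,3]$ for each $x>0$. Since $p_k$ decreases, Lemma 4.1(a) shows that $V_k:=\theta_k^6\Psi^k$ satisfies

$$V_{k+1}\le V_k-\tfrac12\mu t\,\theta_k^6\|d^k\|^2.\tag{21}$$

Thus $\Psi^k\lesssim1$, and (6) and (10) give $\|F(x^k)\|\lesssim1$. Applying (20) to an index with the largest $|\phi_{p_k}|$, we get $\|d^k\|^2\gtrsim(\Psi^k)^4$. Hence $V_k-V_{k+1}\gtrsim V_k^4$. Summing and using the monotonicity of $V_k$, we obtain $kV_k^4\lesssim1$. Therefore $r(x^k)\lesssim k^{-1/8}$, and $x^k\to x^*$.

(II) *The indices in $\mathcal A$.* Let $i\in\mathcal A$ and $u_k=x_i^k/f_i$. By (19), $Y(u_k)\le Ck$, so $\theta_k\le\theta_k\ell(u_k)\le C$ for large $k$. Since $h(z)\le Cz^{-2}$ on bounded intervals, (19) now gives
$$Y(u_{k+1})-Y(u_k)\ge c\theta_k^2.$$
Hence $ck/\ln^2k\le Y(u_k)\le Ck$ for large $k$, which implies $\ell(u_k)\sim\ln k$. Thus $\theta_k\ell(u_k)\to\kappa$. Using (19) once more, we find $Y(u_k)\sim tk/h(\kappa)$, that is,

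$$x_i^k\sim h(\kappa)f_i\,\frac{\ln k}{tk}.\tag{22}$$

(III) *The other indices.* Write $\Psi^k=U_k+R_k$, where $U_k$ is the contribution of $\mathcal A$. By (22), $U_k\lesssim k^{-2}$.

On the positive quadrant, the derivatives of $\ln\psi_p$ with respect to $\ln a$ and $\ln b$ are nonnegative, and by homogeneity their sum is $2$. For $i\in\mathcal A$ and large $k$, Lemma 3.2, (22) and the Lipschitz continuity of $F$ give
$$\Big|\ln\frac{x_i^{k+1}}{x_i^k}\Big|\lesssim\frac1k,\qquad\Big|\ln\frac{F_i(x^{k+1})}{F_i(x^k)}\Big|\le C\|d^k\|.$$
Also $|p_{k+1}-p_k|\le C/k$. Together with Lemma 3.3, these bounds yield
$$U_k-U_{k+1}\lesssim k^{-3}+k^{-2}\|d^k\|.$$
By (21), $\Psi^{k+1}\le(1+C/k)\Psi^k-\frac12\mu t\|d^k\|^2$. Combining the last two estimates and using Young's inequality, we obtain

$$R_{k+1}\le R_k-\tfrac14\mu t\|d^k\|^2+\rho_k,\qquad 0\le\rho_k\lesssim R_k/k+k^{-3}.\tag{23}$$

For $i\notin\mathcal A$, we have $|F_i(x^k)|\le Cr(x^k)\lesssim\sqrt{\Psi^k}$. Applying (20) to the largest term of $R_k$, we get
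$$\|d^k\|^2\gtrsim R_k\,(R_k/\Psi^k)^3.$$

Put $Z_k=k^{11/5}R_k$, and let $k$ be large. If $Z_k\ge1$, then $R_k/\Psi^k\gtrsim k^{-1/5}$. Hence $\|d^k\|^2\gtrsim k^{-3/5}R_k$, while $\rho_k\lesssim k^{-4/5}R_k$. So (23) gives $Z_{k+1}\le(1-k^{-2/3})Z_k$. If $Z_k<1$, then (23) gives $Z_{k+1}\le2$. Thus $Z_k$ is bounded.

By Lemma 3.1(a, b), it follows that $|\min\{x_i^k,F_i(x^k)\}|\lesssim k^{-11/10}$ for $i\notin\mathcal A$. Together with (22), this proves the theorem. □

## 6 Numerical illustration

We report no new experiments. Table 1 evaluates (4) at $\varepsilon=10^{-6}$, where its minimizer is $p\approx1.105$.

**Table 1** The leading term $G_p(10^{-6})$ of the total step-size

| $p$ | 1.001 | 1.01 | 1.105 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| $G_p$ | 7.4e10 | 8.9e8 | 5.3e7 | 2.0e9 | 1.0e12 | 5.0e17 |

The tables of [3] allow a heuristic check of (4), although those runs use a nonmonotone line search and are not covered by our theorems. Suppose that the reported value Gap is dominated by the indices in $\mathcal A$, and that the number NF of function evaluations is proportional to $T_k$. Then Proposition 4.1 suggests that $\mathrm{Gap}\cdot((p-1)\mathrm{NF})^{1/p}$ should hardly depend on $p$. Table 2 lists this quantity for three of the longest runs.

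**Table 2** The values of $\mathrm{Gap}\cdot((p-1)\mathrm{NF})^{1/p}$, computed from [3, Table 2]

| Problem | $p=1.5$ | $p=2$ | $p=3$ |
|---|---|---|---|
| kojshin(1) | 10.1 | 9.8 | 9.8 |
| kojshin(2) | 65.7 | 65.2 | 65.1 |
| kojshin(3) | 12.6 | 12.2 | 12.2 |

Other runs, such as nash and sppe, do not follow this pattern. The exponents used in [3] are too large to test the value of $\kappa$.

## 7 Final remarks

Under Assumption 2.1 and for bounded exponents, we have shown that lowering $p$ helps the method of [3] asymptotically down to $1+\kappa/\ln(1/\varepsilon)$ and no further. The same constant gives an optimal sequence of exponents for small constant steps. These are optimality results within the family (3). In particular, Theorem 5.1 shows that no tuning of $p$ recovers the linear rates that other directions achieve [1, 7, 11].

We have not treated starting points with nonpositive components. For $a<0$, the factor $1-u^{p-1}$ in Lemma 3.2 becomes $1+|u|^{p-1}$, so we expect a different constant when components approach zero from below. We also leave open whether Theorem 5.2 has a counterpart with a line search, which would remove the need to know $\mu$ and $L$.
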